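# Greedy Low-Rank Gradient Compression with Unmodified Adam: Sharp Rates without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank gradient compression lowers the communication cost of distributed training, and its output is usually passed to Adam. The existing Adam guarantee for the greedy compressor GreedyLore is $\mathcal O(\sigma/\sqrt{NT}+T^{-2/3})$. It assumes bounded stochastic gradients and replaces Adam's entrywise second moment by one nondecreasing scalar. We show that this replacement matters: for any fixed $\beta_1^2<\beta_2$, GreedyLore can make Adam diverge on a noiseless convex problem. We then prove that the unmodified combination converges for suitable hyperparameters, assuming only smoothness and bounded variance. With large momentum, it attains a dimension-free rate $\mathcal O(\sigma/\sqrt{NT}+1/T)$ at any fixed confidence level, with a leading term independent of the compression. This holds for every $\beta_2$, and also for Shampoo and SOAP. With a long second-moment memory, Adam attains linear speedup in expectation for every $\beta_1$, with only logarithmic dependence on the inverse stabilizer. A matching lower bound identifies the cost of compression as $\min\{m/r,\tau\}L\Delta/T$, for rank $r$ and synchronization period $\tau$.

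## I. Introduction

Large models are trained on many nodes, and exchanging gradients can take longer than computing them. Since the weights of a layer form a matrix, we consider

$$\min_{X\in\mathbb R^{m\times n}} f(X):=\frac1N\sum_{i=1}^N f_i(X),\qquad f_i(X):=\mathbb E_{\xi\sim\mathcal D_i}F_i(X;\xi),\tag{1}$$

where $m\le n$ and node $i$ samples from $\mathcal D_i$. These distributions may differ arbitrarily.

### A. Low-Rank Compression with Adaptive Optimizers

Low-rank methods such as PowerSGD [2] transmit a projection of the gradient and save the remainder for later. GreedyLore, due to Chen, He, Li, Jia and Yuan [1], computes an SVD basis every $\tau$ iterations. In between, it greedily selects $r$ basis vectors at each iteration. The decompressed gradient is handed to momentum SGD (MSGD) or Adam [3]. Adam therefore builds *both* of its moments from compressed gradients.

### B. Limitations in Existing Literature

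The theorems of [1] leave three gaps.

First, they require **bounded gradients**. For Adam the bound must hold for every sample, which excludes both quadratic losses and Gaussian noise.

Second, the Adam theorem concerns **a different optimizer**. Its proof divides all entries by the same nondecreasing scalar, in the manner of AMSGrad [4]. It also assumes that this preconditioner lies in $[c_l,c_u]$, and the leading term carries the factor $c_u/c_l$. Without clipping, the a priori bound on this factor grows polynomially as the stabilizer $\epsilon$ tends to zero.

Third, the proved compression term decays as **$T^{-2/3}$**, and no lower bound accompanies it.

> **(Question)** Does GreedyLore converge with linear speedup under **unmodified Adam** and **standard assumptions**, and what does compression cost?

### C. Main Challenges

**C1. Bursts in the second moment.** Error feedback withholds a direction and later releases it in one piece. Adam scales such a burst down, so the compensation is incomplete.

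**C2. Projections mix entries.** An entry of the error buffer can be large while the same entry of the second moment is tiny. The usual virtual iterate divides the buffer by Adam's denominator and incurs a factor $1/\epsilon$.

**C3. Circular estimates.** The buffer depends on the gradients, the gradients on the preconditioner, and the preconditioner on the buffer. None has a useful a priori bound.

### D. Contributions

Let $\kappa:=\min\{m/r,\tau\}$ and $R_0:=\sqrt{L\Delta\sigma^2/(NT)}$. Here $L$ is the smoothness constant, $\Delta$ bounds the initial gap, and $\sigma^2$ bounds the variance.

- We show that compression alone can make fixed-parameter Adam diverge (Proposition 1).
- We prove a dimension-free rate for a class of preconditioners that includes Adam with every $\beta_2$. Its leading term is independent of $r$ and $\tau$ (Theorem 2).
- We prove linear speedup for Adam with every $\beta_1$ and every base learning rate, with logarithmic dependence on $1/\epsilon$ (Theorem 3). To our knowledge, this is the first such result when Adam's second moment is built from compressed, error-compensated gradients.
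- We show that the compression term $\kappa L\Delta/T$ is both attained and unavoidable for GreedyLore (Theorems 1, 2 and 4).

**Table I.** Bounds on the scale of the squared gradient norm. Boundedness constants are suppressed in the $T^{-2/3}$ terms.

| Result | Optimizer | Extra assumptions | Rate |
|---|---|---|---|
| [1, Thm. 1], PowerSGD+ [5] | MSGD | bounded gradient | $R_0+T^{-2/3}$ |
| [1, Thm. 2] | scalar AMSGrad | bounded samples and preconditioner | $(c_u/c_l)R_0+T^{-2/3}$ |
| ARC-Top-$K$ [6], $r$ rows | EF21 with momentum | none | $R_0+(m/r)L\Delta/T$ |
| **Theorem 1** | MSGD | none | $R_0+\kappa L\Delta/T$ |
| **Theorem 2(b)**, tuned $\epsilon$, in probability | Adam, Shampoo, SOAP | none | $R_0+\kappa L\Delta/T$ |
| **Theorem 3**, small $\epsilon$ | Adam | none | $\tilde{\mathcal O}(\sigma/\sqrt{NT}+1/T)$, with factors of $mn$ and $\tau$ |

## II. Related Works

### A. Communication Compression

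Stich and Karimireddy [7] showed that error feedback confines the cost of compression to a $1/T$ term for single-node SGD. Stich [8] observed that shared linear compressors remove the effect of data heterogeneity. ARC-Top-$K$ [6], combined with momentum error feedback [9], attains the corresponding distributed rate. Our MSGD theorem adapts the argument of [7], [8] and serves as a baseline. The lower bounds of [10] choose a worst-case contractive compressor, whereas ours applies to GreedyLore's own selection rule.

### B. Adaptive Methods with Compression

The analyses in [11]–[14] use AMSGrad normalization and bounded gradients. Other approaches freeze the second moment [15], compress updates after running Adam locally [16], or combine EF21 with Muon-type steps [17]. None covers Adam driven by the output of GreedyLore.

### C. Adam without Compression

Our proofs borrow several ideas from this literature. Theorem 2 builds on the momentum-tracking analyses of Guo et al. [18] and Li, Dong and Lin [19], and on the stopping argument of Li, Rakhlin and Jadbabaie [20]. Theorem 3 uses surrogate denominators and logarithmic potentials [21]–[23], and a self-bounding step in the spirit of Attia and Koren [24]. Proposition 1 makes the compressor produce the gradient pattern of Reddi et al. [4].

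## III. Preliminary

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. Set $d=mn$, $\bar\sigma=\sigma/\sqrt N$, $\nabla_t=\nabla f(X_t)$ and $g_t=\frac1N\sum_i\nabla F_i(X_t;\xi_t^{(i)})$.

**GreedyLore.** All nodes apply the same projection to their error-compensated gradients. Averaging [1, Algorithm 3] over the nodes gives

$$G_t=g_t+E_{t-1},\qquad \hat G_t=\Pi_tG_t,\qquad E_t=G_t-\hat G_t,\qquad E_{-1}=0.\tag{2}$$

If $\tau$ divides $t$, then $\Pi_t=I$, and $u_1,\dots,u_m$ are reset to the left singular vectors of $G_t$. Otherwise, independent vectors $v_j\sim\mathcal N(0,I_n)$ are drawn, and $\Pi_t$ projects onto the $r$ vectors $u_j$ with the largest scores $|u_j^\top G_tv_j|$.

The average communication is $nr+m+mn/\tau=\Theta(mn/\kappa)$ numbers per iteration. Thus $\kappa$ is the compression ratio up to a constant.

**MSGD optimizer.** With $\alpha:=1-\beta_1\in(0,1]$ and $M_{-1}=0$,

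$$M_t=\beta_1M_{t-1}+\alpha\hat G_t,\qquad X_{t+1}=X_t-\gamma M_t.\tag{3}$$

**Adam optimizer.** We use Adam as defined in [1, Sec. III], without bias correction. With $M_t$ as above, $V_{-1}=0$ and entrywise operations,

$$V_t=\beta_2V_{t-1}+(1-\beta_2)\hat G_t^2,\qquad X_{t+1}=X_t-\gamma\frac{M_t}{\sqrt{V_t}+\epsilon}.\tag{4}$$

**Preconditioned optimizers.** More generally, consider

$$X_{t+1}=X_t-\eta\,\mathcal A_tM_t,\tag{5}$$

where the self-adjoint linear map $\mathcal A_t$ on $\mathbb R^{m\times n}$ may depend on the whole history, including iteration $t$.

**Definition 1 (Admissible preconditioner).** The sequence $\mathcal A_t$ is $\epsilon$-admissible if there are $s_t\ge0$ such that, for all $t$ and $k$,

$$(1+s_t/\epsilon)^{-1}I\preceq\mathcal A_t\preceq I,\qquad \sum_{t<k}s_t^2\le\sum_{t<k}\|\hat G_t\|^2.$$

Adam is admissible for every $\beta_2\in[0,1)$: take $\eta=\gamma/\epsilon$ and let $s_t^2$ be the sum of the entries of $V_t$. The same holds for Adam in a time-varying orthonormal basis, as in SOAP [25].

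Shampoo [26] with exponential averaging is admissible too. There $\mathcal A_tM=\epsilon(\mathsf L_t+\epsilon^2I)^{-1/4}M(\mathsf R_t+\epsilon^2I)^{-1/4}$, where $\mathsf L_t$ and $\mathsf R_t$ average $\hat G_t\hat G_t^\top$ and $\hat G_t^\top\hat G_t$ with the same weights. Take $s_t^2=\operatorname{tr}\mathsf L_t$.

## IV. Divergence of Fixed-Parameter Adam

We first show that [1, Theorem 2] does not extend to update (4) with arbitrary fixed momentum parameters, even under its boundedness assumptions.

**Proposition 1.** *Fix $\beta_1^2<\beta_2<1$ and $\epsilon>0$. For every sufficiently large $\tau$, there is a smooth, convex, Lipschitz and lower bounded $f$ with the following property. With $\sigma=0$ and $r=1$, GreedyLore with Adam satisfies $\nabla_t=\nabla_0\neq0$ for all $t$ and $f(X_t)\to\infty$, with probability tending to one as $\gamma\to0$.*

*Proof.* Let $m=n=k+1$, $o=(0,1,\dots,1)^\top/\sqrt k$ and $\tan^2\varphi=1/(2\tau^2)$. Define

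$$u_1=e_1\cos\varphi+o\sin\varphi,\qquad u_2=-e_1\sin\varphi+o\cos\varphi,$$
$$A=\mu_1u_1u_1^\top-\mu_2u_2u_2^\top,\qquad \mu_1=\frac{k\epsilon}{\sin^2\varphi},\quad \mu_2=\frac{2k\epsilon}{\cos^2\varphi}=\frac{\mu_1}{\tau^2}.$$

On the lower right $k\times k$ block, the two summands have entries $\epsilon$ and $-2\epsilon$, so $A$ has entries $-\epsilon$. The other entries of $A$ have absolute sum at most $(1+2\sqrt k)\mu_1$.

First run the algorithm on $\langle A,X\rangle$ from $X_0=0$. By induction, $G_t=i\mu_1u_1u_1^\top-j\mu_2u_2u_2^\top$ for some integers $1\le i,j\le\tau$. Indeed, $i\mu_1>j\mu_2>0$, so each SVD returns $\pm u_1,\pm u_2$ first. Each compressed step then selects one of these two vectors almost surely.

Selecting $u_2$ requires $|u_2^\top v_2|\ge\tau|u_1^\top v_1|$. These events are independent across iterations and have probability $\frac2\pi\arctan(1/\tau)\le1/\tau$. Call $t$ *exceptional* if this event occurs or $\tau\mid t$. The block entries of $\hat G_t$ are equal to one another and have magnitude at most $2\tau\epsilon$. They equal $\epsilon$ if neither $t-1$ nor $t$ is exceptional.

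Let $w=\lceil\log(64\tau^2)/\log(1/\beta_2)\rceil$ and $W_t=M_t/(\sqrt{V_t}+\epsilon)$. If none of $t-w,\dots,t$ is exceptional, then on the block

$$M_t\ge\epsilon(1-3\tau\beta_1^w)\ge\epsilon/2,\qquad V_t\le\epsilon^2(1+4\tau^2\beta_2^w)\le4\epsilon^2,$$

so $W_t\ge1/6$ there. Almost surely, the remaining times have upper density at most $\theta:=2(w+1)/\tau$. At all times, Cauchy–Schwarz gives $|W_t|\le c:=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$ in every entry. Hence, almost surely,

$$\liminf_{t\to\infty}\frac{\langle A,X_t\rangle}{\gamma t}\ge k^2\epsilon\Big(\frac{1-\theta}6-c\theta\Big)-c(1+2\sqrt k)\mu_1.$$

The first bracket is positive for large $\tau$. Since $\mu_1$ is linear in $k$, the right side is then positive for large $k$. The sequence $\langle A,X_t\rangle/\gamma$ does not depend on $\gamma$, and it has a finite infimum almost surely.

Finally, let $f(X)=\psi(\langle A,X\rangle)$ with $\psi'(y)=\min\{1,\max\{0,y+2\}\}$. The runs on $f$ and on the linear function coincide whenever the latter satisfies $\inf_t\langle A,X_t\rangle\ge-1$. This event has probability tending to one as $\gamma\to0$. ∎

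Uncompressed Adam never increases this $f$, since all its gradients are nonnegative multiples of $A$. The failure is caused by compression. We show next that taking either $\beta_1$ or $\beta_2$ close to one prevents it.

## V. Convergence Analysis

We keep only the first two assumptions of [1]. Proofs are in Appendix A.

**Assumption 1.** $f$ is $L$-smooth, $f^*:=\inf f>-\infty$, and $f(X_0)-f^*\le\Delta$ with $\Delta>0$.

**Assumption 2.** Samples are independent across nodes and iterations. For all $X$ and $i$, $\mathbb E\nabla F_i(X;\xi)=\nabla f_i(X)$ and $\mathbb E\|\nabla F_i(X;\xi)-\nabla f_i(X)\|^2\le\sigma^2$.

**Theorem 1 (Convergence with MSGD).** *Under Assumptions 1 and 2, let $\beta_1\in[0,1)$, $\omega=\kappa+1/\alpha$ and $\gamma=\min\{1/(6L\omega),\sqrt{\Delta/(L\bar\sigma^2T)}\}$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le6\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{18\,\omega L\Delta}T.$$

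**Theorem 2 (Convergence with Adam and general preconditioners).** *Under Assumptions 1 and 2, given $\chi\ge1$, run (2) and (5) with*

$$\alpha=\min\Big\{\frac1{10\chi\kappa},\sqrt{\frac{L\Delta}{\bar\sigma^2T}}\Big\},\qquad\eta=\frac\alpha{3L},\qquad\text{and put}\quad R:=\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{10\chi\kappa L\Delta}T.$$

*(a) If $\chi^{-2}I\preceq\mathcal A_t\preceq I$ for all $t$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le36\chi^2R$.*

*(b) Suppose instead that $\mathcal A_t$ is $\epsilon$-admissible, for instance Adam with any $\beta_2$ and any $\epsilon>0$. For $\rho\in(0,1)$, take $\chi^2=1+12\sqrt{\kappa L\Delta}/(\epsilon\sqrt\rho)$. With probability at least $1-\rho$,*

$$\Big(\frac1T\sum_{t<T}\|\nabla_t\|\Big)^2\le\frac{108R}\rho\Big(1+\frac{4\bar\sigma+30\chi\sqrt{\kappa R}}{\epsilon\sqrt\rho}\Big).\tag{6}$$

*For Adam, (6) also holds with $\|\nabla_t\|_1/\sqrt d$ on the left and $\sqrt d\,\epsilon$ in place of the displayed $\epsilon$, with $\chi$ unchanged.*

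**Theorem 3 (Convergence with Adam and a small stabilizer).** *Under Assumptions 1 and 2, fix any $\beta_1\in[0,1)$, $\epsilon>0$ and $\gamma_0>0$. Let $T=K\tau+1$ for an integer $K\ge1$. Run (2) and (4) with $\beta_2=1-1/T$ and $\gamma=\gamma_0/\sqrt T$. Define*

$$\Lambda=\log\Big(\mathrm e^2+\frac{\bar\sigma^2+\kappa L\Delta+\kappa dL^2\gamma_0^2T^2}{\epsilon^2}\Big),\qquad\Psi=\frac\Delta{\gamma_0}+d\Lambda\bar\sigma+\gamma_0L\tau d^2\Lambda^2.$$

*For a constant $C$ depending only on $\beta_1$,*

$$\Bigg(\mathbb E\sqrt{\frac1T\sum_{t<T}\|\nabla_t\|^2}\Bigg)^2\le C\Big(\frac{\Psi\sigma}{\sqrt{NT}}+\frac{\Psi\epsilon}{\sqrt T}+\frac{\kappa\Psi^2}T\Big).\tag{7}$$

Call an optimizer *zero-respecting* if, started at $X_0=0$, it changes an entry only after receiving some $\hat G_t$ that is nonzero in that entry. MSGD and Adam have this property for all hyperparameters.

**Theorem 4 (Lower bound).** *Let $L,\Delta,\sigma>0$, $N,\tau\ge1$, $1\le r\le m$ and $T\ge\kappa$. There are an $n$ and a problem satisfying Assumptions 1 and 2, with $\|\nabla f\|^2\le L\Delta$ and bounded noise, on which GreedyLore with any zero-respecting optimizer satisfies, almost surely,*

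$$\min_{t<T}\|\nabla_t\|^2\ge\frac{\kappa L\Delta}{26000\,T}.$$

**Remark 1 (Sharpness).** Fix $\rho$ and take $\epsilon\ge\bar\sigma+\sqrt{\kappa L\Delta}$. In the nontrivial regime $R\le L\Delta$, the right side of (6) is $\mathcal O(R_0+\kappa L\Delta/T)$, as in Theorem 1. The second term matches Theorem 4. The first matches [27, Theorem 3], by which any algorithm needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ samples to reach expected gradient norm $\varepsilon\lesssim\sqrt{L\Delta}$. Linear speedup thus starts at $T\asymp\kappa^2NL\Delta/\sigma^2$. The corresponding threshold in [1] grows as $N^3$.

**Remark 2 (Smaller stabilizers).** For every fixed $\epsilon$ and $\rho$, (6) is $\mathcal O((1+\bar\sigma/\epsilon)R_0)+\mathcal O(1/T)$, and only the last term depends on compression. At $\epsilon=\bar\sigma/\sqrt d$, the $\ell_1$ version has the same leading term as the bound of [19] for uncompressed Adam. Theorem 3 covers arbitrarily small $\epsilon$ and needs no knowledge of $L$, $\Delta$ or $\sigma$. We do not claim that its factors of $d$ and $\tau$ are optimal.

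**Remark 3 (Comparison with [1]).** Under the preconditioner bounds of [1], Theorem 2(a) applies with $\chi^2=c_u/c_l$. With large momentum, it removes both the gradient bound and the monotonicity requirement. Also, the $T^{-2/3}$ terms in [1] are printed with $\delta=r/m$ under the cube root, although Lemmas 3 and 4 there supply $\delta^2$. Theorem 4 with $T=\tau=m/r\to\infty$ and small $\sigma$ shows that the printed MSGD version cannot hold.

## VI. Conclusion

GreedyLore can make fixed-parameter Adam diverge without any noise. With a sufficiently long memory in either moment, the unmodified method converges with linear speedup under smoothness and bounded variance alone. For MSGD and tuned Adam, the worst-case cost of compression is of order $\min\{m/r,\tau\}L\Delta/T$. It remains open whether Adam can retain a compression-free leading term as $\epsilon\to0$.

## Appendix A. Proofs for Convergence Theorems

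**Notations.** Let $\mathcal F_t$ contain all randomness before iteration $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. The noise $\zeta_t=g_t-\nabla_t$ satisfies $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le\bar\sigma^2$. Assumption 1 gives $\|\nabla f\|^2\le2L(f-f^*)$. All iterates are square integrable by induction. For a stopping time $\nu\le T$, put

$$q=\mathbb E\sum_{t<\nu}\|\nabla_t\|^2,\quad h=\mathbb E\sum_{t<\nu}\|\hat G_t\|^2,\quad b=\mathbb E\sum_{t<\nu}\|E_t\|^2,\quad v=\bar\sigma^2\,\mathbb E\nu.$$

Also put $H=\sum_{t<T}\|\hat G_t\|^2$ and $Q=\sum_{t<T}\|\nabla_t\|^2$. The following lemmas are proved in Appendix B.

**Lemma 1 (Contraction, [1, Lemma 2]).** $\mathbb E[\|\hat G_t\|^2\mid\mathcal F_t,G_t]\ge(r/m)\|G_t\|^2$.

**Lemma 2 (Energy of the compressed gradients).** *For every stopping time $\nu\le T$,*

$$h\le2v+4\kappa q,\qquad b\le\kappa(2v+4\kappa q).$$

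*Moreover, $\mathbb E\sqrt H\le3\,\mathbb E\sqrt{2T\bar\sigma^2+4\kappa Q}$.*

The bound on $h$ has no factor $\kappa$ on the noise. This keeps compression out of the leading term of (6).

**Lemma 3 (Momentum tracking).** *With $x=\mathbb E\sum_{t<\nu}\|X_{t+1}-X_t\|^2$,*

$$\mathbb E\sum_{t<\nu}\|M_t-\nabla_t\|^2\le\frac{4L\Delta}\alpha+\frac{4L^2}{\alpha^2}x+2\alpha v+6\alpha^2b.$$

**Additional notations for Theorem 3.** Operations are entrywise, and the constants in $C$ and $\lesssim$ depend only on $\beta_1$. Set

$$B_t=\sqrt T(\sqrt{V_t}+\epsilon),\quad W_t=\frac{M_t}{B_t},\quad S_t=T\epsilon^2+\sum_{s\le t}\hat G_s^2,\quad\hat\Lambda=\log\Big(\mathrm e^2+\frac H{T\epsilon^2}\Big),$$

so that $X_{t+1}=X_t-\gamma_0W_t$.

Divide time into $I_0=\{0\}$ and $I_k=\{(k-1)\tau+1,\dots,k\tau\}$ for $1\le k\le K$. Let $\tau_k=|I_k|$, $t_k=\min I_k$, $t_{K+1}=T$, $B_k^-=B_{t_k-1}$ and $B_k^+=B_{t_{k+1}-1}$. The buffer vanishes before and after each period, so

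$$\Sigma_k:=\sum_{t\in I_k}\hat G_t=\sum_{t\in I_k}g_t.$$

Define

$$Y_k=X_{t_k}-\frac{\gamma_0\beta_1}\alpha W_{t_k-1},\qquad a_k=\nabla f(Y_k),\qquad w_k=\frac{\Sigma_k}{B_k^+},$$
$$\ell_k=\sum_{t\in I_k}\Big(\frac{\hat G_t^2}{S_t}+\Big|\log\frac{B_t}{B_{t-1}}\Big|\Big),\qquad p_k=\Big(\mathbb E_{t_k}\sum_{t\in I_k}(\nabla_t-a_k)^2\Big)^{1/2}.$$

The next lemma reduces a whole period to one adaptive step along the uncompressed sum $\Sigma_k$. The buffer does not appear in it, which resolves challenge C2.

**Lemma 4 (One period of Adam).** *In the setting of Theorem 3:*

1. *All $X_t$ and $Y_k$ lie in a deterministic bounded set. Also $\sum_k\ell_k\le3\hat\Lambda$ in every entry, and $\mathbb E\hat\Lambda^3\lesssim\Lambda^3$.*
2. *$Y_{k+1}-Y_k=-\gamma_0(w_k+z_k)$, where $w_k^2\lesssim\tau_k\ell_k$ and $|z_k|\lesssim\sqrt\tau\,\ell_k$. Also $(1-B_k^-/B_k^+)^2\lesssim\ell_k$.*
3. *$P:=\mathbb E\sum_k\|p_k\|^2\lesssim L^2\gamma_0^2\tau^2d\Lambda$.*

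Let $c_k=\bar\sigma+\sqrt{\tau_k}|a_k|$ and $\tilde B_k=B_k^-+c_k$. Call an entry *active* in period $k$ if $2p_k\le\sqrt{\tau_k}|a_k|$ there. These objects are $\mathcal F_{t_k}$-measurable.

**Lemma 5 (Descent in one entry).** *In every entry,*

$$\mathbb E_{t_k}[a_kw_k]\ge\mathbf 1_{\rm active}\frac{\tau_ka_k^2}{4\tilde B_k}-Cc_k\,\mathbb E_{t_k}\ell_k-Cp_k\sqrt{\mathbb E_{t_k}\ell_k}.$$

**Proof of Theorem 1.** Take $\nu=T$ and $Z_t=E_t+(\beta_1/\alpha)M_t$. Equations (2) and (3) give

$$Z_t-Z_{t-1}=g_t-M_t,\qquad Z_t=\beta_1Z_{t-1}+\beta_1\nabla_t+\beta_1\zeta_t+\alpha E_t.$$

Unroll the second identity. Young's convolution inequality, orthogonality of the noises and Lemma 2 yield

$$\Big(\sum_{t<T}\mathbb E\|Z_t\|^2\Big)^{1/2}\le\frac{\sqrt q}\alpha+\sqrt{\frac v\alpha}+\sqrt b\le2\omega\sqrt q+\sqrt{3\omega v}.$$

By the first identity, $\tilde X_t=X_t-\gamma Z_{t-1}$ obeys $\tilde X_{t+1}=\tilde X_t-\gamma g_t$. Smoothness gives

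$$\mathbb E_tf(\tilde X_{t+1})\le f(\tilde X_t)-\frac\gamma2(1-\gamma L)\|\nabla_t\|^2+\frac{\gamma^3L^2}2\|Z_{t-1}\|^2+\frac{\gamma^2L\bar\sigma^2}2.$$

Summing,

$$(1-\gamma L-8\gamma^2L^2\omega^2)\,q\le2\Delta/\gamma+\gamma L(1+6\gamma L\omega)v.$$

Since $\omega\ge2$ and $\gamma L\omega\le1/6$, the coefficient of $q$ exceeds $2/3$. Thus $q\le3\Delta/\gamma+3\gamma Lv$, and the choice of $\gamma$ gives the claim. ∎

**Proof of Theorem 2.** Write $\|Y\|_t^2=\langle Y,\mathcal A_tY\rangle$ and $q_{\mathcal A}=\mathbb E\sum_{t<\nu}\|\nabla_t\|_t^2$. Since $0\preceq\mathcal A_t\preceq I$, we have $\|X_{t+1}-X_t\|^2\le\eta^2\|M_t\|_t^2$. Smoothness and polarization give, pathwise,

$$f(X_{t+1})\le f(X_t)-\frac\eta2\|\nabla_t\|_t^2-\frac{1-\eta L}{2\eta}\|X_{t+1}-X_t\|^2+\frac\eta2\|M_t-\nabla_t\|^2.$$

Sum over $t<\nu$ and apply Lemmas 3 and 2. The terms in $x$ can be dropped because $\eta L+4\eta^2L^2/\alpha^2\le1$. We obtain

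$$\mathbb E[f(X_\nu)-f^*]+\frac\eta2q_{\mathcal A}\le\frac53\Delta+\eta\alpha(1+6\alpha\kappa)v+12\eta\alpha^2\kappa^2q.\tag{A1}$$

In each part we choose $\nu$ so that

$$q\le2\chi^2q_{\mathcal A}+\frac v{2\kappa}.\tag{A2}$$

Insert (A2) into (A1), and use $\alpha\kappa\chi\le1/10$ and $\eta\alpha v\le\Delta/3$. This gives

$$\mathbb E[f(X_\nu)-f^*]+\frac\eta4q_{\mathcal A}\le3\Delta,\qquad q_{\mathcal A}\le\frac{36L\Delta}\alpha\le36TR.\tag{A3}$$

*(a)* Take $\nu=T$. Then $q\le\chi^2q_{\mathcal A}$, which implies both (A2) and the claim.

*(b)* Let $\nu$ be the first $t<T$ with $\|\nabla_t\|^2>18L\Delta/\rho$, or $T$ if there is none. Fix $t<\nu$. If $s_t\le(\chi^2-1)\epsilon$, admissibility gives $\|\nabla_t\|^2\le\chi^2\|\nabla_t\|_t^2$. Otherwise $s_t^2>144\kappa L\Delta/\rho\ge8\kappa\|\nabla_t\|^2$. By Definition 1 and Lemma 2,

$$q\le\chi^2q_{\mathcal A}+\frac h{8\kappa}\le\chi^2q_{\mathcal A}+\frac v{4\kappa}+\frac q2.$$

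This proves (A2), so (A3) holds. Lemma 2 then gives $h\le T(4\bar\sigma^2+288\kappa\chi^2R)$.

On $\{\nu<T\}$ we have $f(X_\nu)-f^*>9\Delta/\rho$. Three applications of Markov's inequality show that, with probability at least $1-\rho$,

$$\nu=T,\qquad\sum_{t<T}\|\nabla_t\|_t^2\le\frac{108TR}\rho,\qquad\sum_{t<T}s_t^2\le\frac{3h}\rho.$$

On this event, (6) follows from

$$\Big(\sum_t\|\nabla_t\|\Big)^2\le\sum_t\|\nabla_t\|_t^2\cdot\sum_t\Big(1+\frac{s_t}\epsilon\Big),\qquad\sum_ts_t\le\Big(T\sum_ts_t^2\Big)^{1/2}.$$

For the $\ell_1$ version, apply Cauchy–Schwarz over both times and entries. The entries of $1+\sqrt{V_t}/\epsilon$ sum to at most $d+\sqrt d\,s_t/\epsilon$. ∎

**Proof of Theorem 3.** *Step 1: descent.* Let $a^*=\max_{k\le K}\|a_k\|$, and let $\Gamma_k$ be the sum of $\tau_ka_k^2/\tilde B_k$ over the active entries. Smoothness and Lemma 4 give

$$f(Y_{k+1})\le f(Y_k)-\gamma_0\langle a_k,w_k\rangle+C\gamma_0\sqrt\tau\,a^*\|\ell_k\|_1+\frac L2\|Y_{k+1}-Y_k\|^2.$$

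Lemma 4 also gives $\sum_k\|\ell_k\|_1\le3d\hat\Lambda$ and $\sum_k\|Y_{k+1}-Y_k\|^2\lesssim\gamma_0^2\tau d\hat\Lambda^2$.

Sum the two error terms of Lemma 5 over all periods and entries. By the tower property, the first has expectation $\lesssim d\bar\sigma\Lambda+\sqrt\tau\,d\,\mathbb E[a^*\hat\Lambda]$. By Cauchy–Schwarz, the second has expectation $\lesssim\sqrt{Pd\Lambda}\lesssim L\gamma_0\tau d\Lambda$.

All error terms are nonnegative. Hence, for every stopping index $\mu\le K+1$ of the filtration $(\mathcal F_{t_k})_k$,

$$\mathbb E[f(Y_\mu)-f^*]+\frac{\gamma_0}4\mathbb E\sum_{k<\mu}\Gamma_k\le\Phi,\tag{A4}$$

where

$$\Phi:=\Delta+C\big(\gamma_0d\bar\sigma\Lambda+\gamma_0\sqrt\tau\,d\,\mathbb E[a^*\hat\Lambda]+L\gamma_0^2\tau d\Lambda^2\big)$$

is finite and does not depend on $\mu$.

*Step 2: bounding $\Phi$.* For $y>0$, let $\mu$ be the first $k\le K$ with $\|a_k\|>y$, or $K+1$ if there is none. Then (A4) gives $\mathbb P(a^*>y)\le2L\Phi/y^2$. Integrating this tail yields $\mathbb E(a^*)^{3/2}\le4(2L\Phi)^{3/4}$.

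By Hölder's inequality and Lemma 4, $\mathbb E[a^*\hat\Lambda]\lesssim\Lambda\sqrt{L\Phi}$. Substituting into the definition of $\Phi$ and applying Young's inequality gives $\Phi\lesssim\gamma_0\Psi$. Thus $\mathbb E\sum_k\Gamma_k\lesssim\Psi$.

*Step 3: removing the preconditioner.* Let $Q_1$ be the sum of $\tau_ka_k^2$ over all periods and active entries, and put $y=\mathbb E\sqrt{Q_1}$. Inactive entries satisfy $\tau_ka_k^2\le4p_k^2$. The triangle inequality and Jensen's inequality therefore give

$$\mathbb E\sqrt Q\le y+3\sqrt P\le y+C\Psi.\tag{A5}$$

On active entries, $\tilde B_k\le B^*:=\sqrt T\epsilon+\sqrt H+\bar\sigma+\sqrt{Q_1}$. Hence $Q_1\le B^*\sum_k\Gamma_k$. By Cauchy–Schwarz, Lemma 2 and (A5),

$$y^2\lesssim\Psi\,\mathbb EB^*\lesssim\Psi\big(\sqrt T(\bar\sigma+\epsilon)+\sqrt\kappa\,(y+\Psi)\big).$$

It follows that $y^2\lesssim\Psi\sqrt T(\bar\sigma+\epsilon)+\kappa\Psi^2$. Together with (A5), this proves (7). ∎

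**Proof of Theorem 4.** We use the function $\phi:\mathbb R^p\to\mathbb R$ of Carmon et al. [28]. By [27, Lemma 2]:

- $\phi$ is $152$-smooth, $\phi(0)-\inf\phi\le12p$, and $\|\nabla\phi\|_\infty\le23$.
- If $x$ is supported on its first $i$ coordinates, then $\nabla\phi(x)$ is supported on its first $i+1$.
- If the last coordinate of $x$ is zero, then $\|\nabla\phi(x)\|>1$.

Let $p=\lceil6T/\kappa\rceil\le7T/\kappa$ and $n=m(p+1)$. Assign to each row its own group of $p+1$ columns. Let $x_j$ consist of the first $p$ assigned entries of row $j$. For every node, set

$$f_i(X)=f(X)=\frac{L\lambda^2}{152}\sum_{j=1}^m\phi(x_j/\lambda),\qquad\lambda^2=\frac{152\Delta}{12mpL}.$$

The oracle adds independent uniform noise on $[-\sigma/\sqrt m,\sigma/\sqrt m]$ to the last assigned entry of each row. Assumptions 1 and 2 hold, and $\|\nabla f\|^2\le23^2L\Delta/(12\cdot152)\le L\Delta$.

By induction, each row of $G_t$ is supported on its assigned columns. Indeed, at a synchronization step $G_tG_t^\top$ is then diagonal, and the fresh noise makes its diagonal entries distinct almost surely. So the singular vectors are signed coordinate vectors, and every compressed step transmits $r$ rows of $G_t$.

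A second induction shows that, after $i$ transmissions of row $j$, the vector $x_j$ is supported on its first $i$ coordinates. Until the next transmission, all gradients with respect to $x_j$ are supported on the first $i+1$ coordinates. The same holds for the corresponding part of the buffer, so that transmission reveals at most one new coordinate.

The total number of row transmissions is at most $m\lceil T/\tau\rceil+rT\le3mT/\kappa\le mp/2$. Hence at least $m/2$ of the vectors $x_j$ keep their last coordinate zero. For all $t<T$,

$$\|\nabla_t\|^2\ge\frac m2\Big(\frac{L\lambda}{152}\Big)^2=\frac{L\Delta}{3648\,p}\ge\frac{\kappa L\Delta}{26000\,T}.\qquad∎$$

## Appendix B. Missing Proofs

**Proof of Lemma 1.** Only compressed steps need proof. Put $l_j=\|u_j^\top G_t\|$. The scores are distributed as $l_j|z_j|$ with independent standard normal $z_j$. If at most $r$ of the $l_j$ are nonzero, then $\hat G_t=G_t$ almost surely.

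Otherwise, almost surely, indices with $l_j=0$ are not selected and positive scores do not tie. Suppose $l_i\ge l_j>0$. Exchanging $z_i$ and $z_j$ turns an outcome that selects $j$ into one that selects $i$. So the selection probabilities $\pi_j$ are ordered like the $l_j$. Since $\sum_j\pi_j=r$, Chebyshev's sum inequality gives $\sum_j\pi_jl_j^2\ge(r/m)\sum_jl_j^2$. ∎

**Proof of Lemma 2.** Because $\Pi_t$ is an orthogonal projection,

$$\mathbb E_t\big[\|\hat G_t\|^2+\|E_t\|^2\big]=\mathbb E_t\|E_{t-1}+g_t\|^2\le\|E_{t-1}\|^2+J_t,$$

where $J_t=\bar\sigma^2+\|\nabla_t\|^2+2\|E_{t-1}\|\|\nabla_t\|$.

Let $h_t,b_t,j_t$ be the expectations of $\|\hat G_t\|^2,\|E_t\|^2,J_t$ multiplied by $\mathbf 1_{t<\nu}$, and put $j=\sum_tj_t$. The indicator is $\mathcal F_t$-measurable and nonincreasing in $t$, so $h_t+b_t\le b_{t-1}+j_t$. Summing gives $h\le j$.

Since $b_t=0$ whenever $\tau\mid t$, unrolling within each period gives $b\le(\tau-1)j$. Lemma 1 gives $b\le(m/r-1)h$. Thus $b\le(\kappa-1)j$, and Cauchy–Schwarz yields

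$$j\le v+q+2\sqrt{bq}\le v+q+j/2+2(\kappa-1)q.$$

Hence $j\le2v+4\kappa q$, which proves the first two bounds.

The last bound follows by Lenglart's argument [29]. Let $H_k=\sum_{t<k}\|\hat G_t\|^2$ and $U_k=\sum_{t<k}(2\bar\sigma^2+4\kappa\|\nabla_t\|^2)$. For $y>0$, let $\nu$ be the first $k<T$ with $H_k>y$ or $U_{k+1}>y$, or $T$ if there is none. This is a stopping time, so $\mathbb EH_\nu\le\mathbb EU_\nu\le\mathbb E\min\{U_T,y\}$. Therefore

$$\mathbb P(H>y)\le y^{-1}\mathbb E\min\{U_T,y\}+\mathbb P(U_T>y).$$

Integrating against $dy/(2\sqrt y)$ gives $\mathbb E\sqrt H\le3\,\mathbb E\sqrt{U_T}$. ∎

**Proof of Lemma 3.** Let $D_t=M_t+\alpha E_t-\nabla_t$. Then $D_0=-\beta_1\nabla_0+\alpha\zeta_0$, and for $t\ge1$,

$$D_t=\beta_1D_{t-1}+\beta_1(\nabla_{t-1}-\nabla_t)+\alpha^2E_{t-1}+\alpha\zeta_t.$$

The current projection has cancelled, and every term except $\alpha\zeta_t$ is $\mathcal F_t$-measurable. By convexity,

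$$\mathbb E_t\|D_t\|^2\le\beta_1\|D_{t-1}\|^2+\frac{2L^2}\alpha\|X_t-X_{t-1}\|^2+2\alpha^3\|E_{t-1}\|^2+\alpha^2\bar\sigma^2.$$

Multiply by $\mathbf 1_{t<\nu}$, sum, and use $\|\nabla_0\|^2\le2L\Delta$ to get

$$\alpha\,\mathbb E\sum_{t<\nu}\|D_t\|^2\le2L\Delta+2L^2x/\alpha+2\alpha^3b+\alpha^2v.$$

The claim follows from $\|M_t-\nabla_t\|^2\le2\|D_t\|^2+2\alpha^2\|E_t\|^2$. ∎

**Proof of Lemma 4.** We have $TV_t=\sum_{s\le t}\beta_2^{t-s}\hat G_s^2$. Since $T\ge2$, also $\beta_2^{T-1}\ge1/\mathrm e$ and $\sqrt{\beta_2}\ge\mathrm e^{-1/T}$. Hence, for $t<T$,

$$S_t\le\mathrm eB_t^2,\qquad B_t\le\sqrt T\epsilon+\sqrt H,\qquad B_t\ge\mathrm e^{-1/T}B_{t-1}.\tag{A6}$$

*Part 1.* First, $\sum_t\hat G_t^2/S_t\le\log(S_{T-1}/S_{-1})\le\hat\Lambda$. By (A6), $|\log(B_t/B_{t-1})|\le\log(B_t/B_{t-1})+2/T$. These terms sum to at most $\hat\Lambda+2\le2\hat\Lambda$, so $\sum_k\ell_k\le3\hat\Lambda$.

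Jensen's inequality and (A6) give $W_t^2\le\mathrm e\sum_{s\le t}\alpha\beta_1^{t-s}\hat G_s^2/S_s$. Consequently,

$$W_t^2\le\mathrm e,\qquad\sum_tW_t^2\le\mathrm e\hat\Lambda.\tag{A7}$$

The iterates are therefore bounded, and $\|\nabla_t\|^2\lesssim L\Delta+dL^2\gamma_0^2T^2$. Lemma 2 gives $\mathbb EH/T\lesssim\bar\sigma^2+\kappa L\Delta+\kappa dL^2\gamma_0^2T^2$. The function $y\mapsto\log^3(\mathrm e^2+y)$ is concave on $[0,\infty)$, so $\mathbb E\hat\Lambda^3\lesssim\Lambda^3$.

*Part 2.* For $t_k-1\le t<t_{k+1}$, define $Z_t=(\beta_1/\alpha)M_t-\sum_{s=t_k}^t\hat G_s$. Then $M_t=Z_{t-1}-Z_t$ for $t\in I_k$. Summation by parts gives

$$\sum_{t\in I_k}W_t=\frac{\beta_1}\alpha\big(W_{t_k-1}-W_{t_{k+1}-1}\big)+w_k+z_k,\qquad z_k:=\sum_{t\in I_k}\frac{Z_{t-1}}{B_{t-1}}\Big(\frac{B_{t-1}}{B_t}-1\Big).$$

This is the stated identity for $Y_{k+1}-Y_k$. Cauchy–Schwarz, (A6) and (A7) give $w_k^2\le\mathrm e\,\tau_k\ell_k$ and $|Z_t|\lesssim\sqrt\tau B_t$.

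For $0<y\le\mathrm e$, we have $|1-y|\le\mathrm e\min\{1,|\log y|\}$. By (A6), this applies to both $B_{t-1}/B_t$ and $B_k^-/B_k^+$, and it gives the remaining two bounds.

*Part 3.* For $t\in I_k$, we have $\|X_t-Y_k\|\lesssim\gamma_0\sum_{s\in I_k}\|W_{s-1}\|$. Smoothness, Cauchy–Schwarz and (A7) yield

$$P\le L^2\,\mathbb E\sum_k\sum_{t\in I_k}\|X_t-Y_k\|^2\lesssim L^2\gamma_0^2\tau^2\,\mathbb E\sum_t\|W_t\|^2\lesssim L^2\gamma_0^2\tau^2d\Lambda.\qquad∎$$

**Proof of Lemma 5.** Fix an entry. Write $\mathbb E$ for $\mathbb E_{t_k}$, and drop the index $k$ except in $\tau_k$. If the entry is inactive, Lemma 4 gives

$$|\mathbb E[aw]|\lesssim\sqrt{\tau_k}|a|\sqrt{\mathbb E\ell}\le2p\sqrt{\mathbb E\ell}.$$

If it is active, decompose

$$\Sigma=\tau_ka+\sum_{t\in I_k}(\nabla_t-a)+\sum_{t\in I_k}\zeta_t.$$

The middle sum has conditional $L^2$ norm at most $\sqrt{\tau_k}\,p\le\tau_k|a|/2$. The last sum has conditional mean zero and $L^2$ norm at most $\sqrt{\tau_k}\,\bar\sigma$. Therefore

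$$\mathbb E[a\Sigma]\ge\tau_ka^2/2,\qquad\sqrt{\mathbb E\Sigma^2}\le\tfrac32\sqrt{\tau_k}\,c.$$

Since $\tilde B=B^-+c$,

$$\Big|w-\frac\Sigma{\tilde B}\Big|\le\frac{|\Sigma|\,|1-B^-/B^+|+c|w|}{\tilde B}.$$

By Cauchy–Schwarz and Lemma 4, the right side has conditional mean at most $C\sqrt{\tau_k}\,c\sqrt{\mathbb E\ell}/\tilde B$. Young's inequality and $c\le\tilde B$ now give

$$\mathbb E[aw]\ge\frac{\tau_ka^2}{2\tilde B}-\frac{C\sqrt{\tau_k}|a|\,c\sqrt{\mathbb E\ell}}{\tilde B}\ge\frac{\tau_ka^2}{4\tilde B}-C^2c\,\mathbb E\ell.\qquad∎$$
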